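# When extra memory delays the von Neumann algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pang's variant of the von Neumann algorithm projects onto the convex hull of $N$ stored points, and keeps $N$ fixed by aggregation. We ask how the time to find a separating vector depends on $N$. For runs that approach a facet along a stable cycle, we find the exact asymptotics of this time. On an open set of simplices in $\mathbb R^m$, $m\ge16$, every additional point reduces the residual faster, yet every $N$ from $3$ to $2m/3+2$ separates later than $N=2$. Over all stable cycles, the worst constant is $0.153\ldots$ for $N=2$ and $0.203\ldots$ when $N$ is unrestricted. With a second aggregate, three stored points give a polylogarithmic number of iterations.

## 1. Introduction

Given $A\in\mathbb R^{m\times n}$, let $S$ be the convex hull of its columns. Either $0\in S$, or there is a *separating vector*, that is, a solution of
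$$A^Ty>0. \tag{1.1}$$
The von Neumann algorithm keeps a point $y_i\in S$, finds a column having the least inner product with $y_i$, and moves to the point of least norm on the segment between the two. For unit columns it gives $\|y_i\|=O(i^{-1/2})$ when $0\in S$. When $\rho=d(0,S)>0$, it solves (1.1) in $O(\rho^{-2})$ iterations [Dan92, EF00].

Pang [Pan14] replaced the segment by the convex hull of at most $N$ points. In his algorithm $A_N$, room is made for a new column by merging the oldest one into an aggregate, so $A_2$ is the von Neumann algorithm. His new convergence theorems concern the case without aggregation, and his experiments with aggregation contain an anomaly. On 491 random matrices with $m=30$, $A_5$ solved (1.1) later than $A_2$ in 260 cases and earlier in only 63. The algorithms $A_{10}$ and $A_2$ were about even, and larger memories won [Pan14, Table 1]. This suggests our question. *How does the time to separate depend on $N$, and can a better distance reduction step systematically increase it?*

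Earlier work deals mostly with the order of convergence. The von Neumann algorithm is a Frank–Wolfe method, and its slow zigzag near a face is classical [CC68]. The exact asymptotic constant of this zigzag on a triangle appears in [LCR26, Theorem 7]. Restricted simplicial decomposition, a close relative of $A_N$, is finite when it retains more vertices than the dimension of the optimal face [HLV85]. Away steps and Wolfe's method [Wol76] converge linearly on polytopes [LJ15, PRS16], but they store a decomposition of the iterate into vertices (see also [ZGU18]). The methods of [GM16, BZ17] avoid this by using special structure or by optimizing over faces. We know of no analysis of the separation time as a function of the memory.

### 1.1. Contributions of this paper

We fix the shape of $S$ and let $\rho\to0$. Write $T$ for the first $i$ such that $y_i$ solves (1.1), and let
$$\Phi(t)=t-\log(1+t).$$
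Theorem 3.3 shows that if $A_N$ approaches a facet along a stable cycle, then
$$\rho^2T\to\Phi(\chi)/\sigma .$$
Here $\sigma$ measures the speed of the zigzag, and $\chi$ measures how far it overshoots. The decrease of $\|y_i\|$ depends on $\sigma$ alone.

Theorem 4.1 computes both numbers for a pyramid over a regular simplex, and shows that the law persists under perturbation. Both increase with $N$, and at first the overshoot wins. For $m=30$, the formulas give these values.

| $N$ | 2 | 5 | 10 | 15 | 20 | 25 | 30 |
|---|---|---|---|---|---|---|---|
| $\lim i\Vert y_i\Vert^2$ when $\rho=0$ | 0.250 | 0.202 | 0.133 | 0.078 | 0.038 | 0.012 | 0.001 |
| $\lim\rho^2T$ | 0.153 | 0.171 | 0.192 | 0.198 | 0.181 | 0.131 | 0.029 |

Corollary 4.3 gives the sharp worst constants over all stable cycles. Theorem 4.4 shows, with no assumption of periodicity, that $A_2$ has $\limsup\rho^2T<0.194$ at every facet in every dimension. So $A_{15}$ on this one pyramid is slower than $A_2$ at any facet.

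Two further results hold for faces of any dimension. With one aggregate and too few points to span the face, the order $i^{-1/2}$ remains (Theorem 3.1). With two aggregates and only three points, $T$ is polylogarithmic in $1/\rho$ (Theorem 5.2).

### 1.2. Notation

Let $V$ be a finite subset of the unit ball of $\mathbb R^m$ such that $S_0=\operatorname{conv}(V)$ has interior and $0\in\partial S_0$. The columns of $A$ are $v+q$ for $v\in V$, where $\langle q,v\rangle\ge0$ for all $v\in V$ and $\rho=\|q\|\le1$. Thus $q$ is the point of $S=S_0+q$ nearest to the origin. We also call the elements of $V$ columns.

- $F$ is the smallest face of $S_0$ containing $0$, and $L=\operatorname{span}(F)$.
- $P_E$ is the orthogonal projection onto a subspace $E$.
- For $z\in S_0$ and $y=z+q$, we put
$$f(z)=\tfrac12(\|y\|^2-\rho^2),\qquad g(z)=\max_{v\in V}\langle y,z-v\rangle .$$

We have $\frac12\|z\|^2\le f(z)\le\langle y,z\rangle\le g(z)$. The vector $y$ solves (1.1) exactly when $g(z)<\|y\|^2$.

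## 2. Algorithm

We work with $z_i=y_i-q$, which is a convex combination of the stored points. To *merge* two stored points is to replace them by their weighted mean and add their weights [Pan14, Section 2.1]. This does not change $z_i$.

**Algorithm 2.1.** (Pang's algorithm $A_N$, $N\ge2$)

01 Store $z_0\in S_0$ as the aggregate.
02 For $i=0,1,\dots$
03 &emsp; Store a column $v_{i+1}\in V$ minimizing $\langle y_i,v\rangle$.
04 &emsp; Let $z_{i+1}$ minimize $f$ over the convex hull of the stored points.
05 &emsp; Discard points of weight zero. If the aggregate is discarded, the oldest column takes its place.
06 &emsp; If $N$ points remain, merge the oldest column into the aggregate.

For the analysis, we let the algorithm continue beyond $T$, and stop it only if $z_i=0$. Write $f_i=f(z_i)$, $g_i=g(z_i)$ and $d_i=\|z_{i+1}-z_i\|$.

**Proposition 2.2.** (One iteration) *Suppose each $z_{i+1}$ minimizes $f$ over a convex subset of $S_0$ containing $z_i$ and $v_{i+1}$. Then*
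$$f_i-f_{i+1}\ge\tfrac12d_i^2,\quad g_i\le4d_i,\quad g_{i+1}\le8d_i,\quad f_i\le32/i,\quad\|z_i\|\le8/\sqrt i .$$

*Proof.* The first inequality follows from $\langle y_{i+1},z_i-z_{i+1}\rangle\ge0$. Since $\langle y_{i+1},z_{i+1}-v_{i+1}\rangle\le0$,
$$g_i\le\langle y_i,z_i-z_{i+1}\rangle+\langle z_i-z_{i+1},z_{i+1}-v_{i+1}\rangle\le4d_i .$$
The function $g$ is $4$-Lipschitz on $S_0$, which gives the third inequality. Finally $f_i-f_{i+1}\ge f_i^2/32$, so $1/f_i$ grows by at least $1/32$ in each iteration. ∎

The next constant plays the role of the two radii of the canonical partition in [PRS16, Section 4].

**Proposition 2.3.** (A constant of the polytope) *There are $\Lambda\ge1$ and a unit vector $\phi\perp L$, depending only on $V$, with the following properties.*

1. *If $I\subset V$, $E=L+\operatorname{span}(I)$ and $z\in S_0$, then $\|P_Ey\|\le\Lambda\,[g(z)+\max_{v\in I}|\langle y,v\rangle|]$. An empty maximum is zero.*
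2. *If $p\in\operatorname{cone}(V)$, then $d(p,L)\le\Lambda\langle\phi,p\rangle$.*

*Proof.* The face $F$ contains a ball of $L$ about $0$, of radius $\delta$ say, so $g(z)\ge\delta\|P_Ly\|$. The expression $\|P_Ly\|+\max_{v\in I}|\langle y,v\rangle|$ depends only on $P_Ey$ and is a norm on $E$. There are finitely many $I$, so (1) follows.

For (2), choose $\phi$ vanishing on $F$ and positive on $V\setminus F$. The inequality holds on $V$ for large $\Lambda$, and extends to $\operatorname{cone}(V)$ by sublinearity. ∎

## 3. Analysis of Algorithm 2.1

We first show that a small memory does not change the order of convergence, as one expects from [CC68]. The hypothesis below holds for almost every position of the origin in a face of dimension at least $N-1$.

**Theorem 3.1.** (The order of convergence) *Let $q=0$, and suppose no $N-1$ columns have $0$ in their affine hull. Allow any column to be chosen for merging in line 06. There is $r_0>0$ with the following property. If at some iteration $i_0$ we have $\|y_{i_0}\|\le r_0$ and the aggregate is not in $F$, then $\liminf_i\sqrt i\,\|y_i\|>0$. If there is no such iteration, the convergence is linear.*

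*Proof.* Let $\delta>0$ be the least distance from $0$ to one of these affine hulls. Put $\beta=(1-(16\Lambda)^{-2})^{1/2}$ and $r_0=\delta(1-\beta)/2$. Consider only iterations with $\|y_i\|\le r_0$. In these the aggregate has positive weight. Let $b_i$ be the aggregate times its weight after line 06, and let $D_i=\langle\phi,b_i\rangle\le\|y_i\|$.

Each stored column $v$ satisfies $\langle y_i,v\rangle=\|y_i\|^2\le g_i$. If $E$ is spanned by $L$ and these columns, then $d(y_i,E)\le d(b_i,L)$. Proposition 2.3 gives $\|y_i\|\le2\Lambda g_i+\Lambda D_i$. By Proposition 2.2,
$$\|y_i\|\ge2\Lambda D_i\quad\Longrightarrow\quad\|y_{i+1}\|\le\beta\|y_i\|. \tag{3.1}$$
This proves the last assertion, since then $D_i=0$ throughout.

Let line 04 multiply the weight of the aggregate by $1-t$. Then $y_{i+1}=(1-t)y_i+\sum t_vv$, where the sum has at most $N-1$ terms and $\sum t_v=t$. Hence $d_i\ge\delta|t|-|t|\,\|y_i\|\ge\delta|t|/2$. Merging cannot decrease $\langle\phi,b\rangle$, and $d_i\le\|y_i\|$, so
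$$D_{i+1}\ge(1-2d_i/\delta)D_i\ge\beta D_i. \tag{3.2}$$

Suppose $D_{i_0}>0$. By (3.1) and (3.2), the ratio $\|y_i\|/D_i$ at most doubles in one iteration, and it does not increase when it is at least $2\Lambda$. So it is bounded by some $M$.

For large $k$, let $i>i_0$ be the first index with $\|y_i\|\le\delta/(4\sqrt k)$. If $i>k$, then $\|y_k\|>\delta/(4\sqrt k)$. Otherwise the Cauchy–Schwarz inequality gives $\sum_{j=i}^{k-1}d_j\le\sqrt k\,\|y_i\|\le\delta/4$. Then (3.2) yields
$$\|y_k\|\ge D_k\ge\frac{D_i}2\ge\frac{D_{i-1}}4\ge\frac{\delta}{16M\sqrt k}.\qquad∎$$

### 3.1. When $F$ is a facet

From here to the end of Section 4, $F$ is a facet with inner unit normal $e$, so $q=\rho e$. For $z\in S_0\setminus F$, write
$$z=\eta(e+w),\quad w\perp e,\qquad\lambda=\rho+\eta(1+\|w\|^2),\qquad\xi=w/\lambda .$$
These coordinates satisfy
$$\langle y,z\rangle=\eta\lambda,\qquad\langle y,v\rangle=\eta\lambda\langle\xi,v\rangle\quad\text{for }v\in F. \tag{3.3}$$
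In the limit, the algorithm projects $\xi$ onto blocks of the inconsistent equations $\langle\xi,v\rangle=1$, $v\in V\cap F$. Limit cycles of such projections are familiar from Kaczmarz's method [Tan71].

**Definition 3.2.** (Stable cycle) A *stable cycle* for $A_N$ is a periodic sequence $(u_i,\xi_i^*)$ in $(V\cap F)\times e^\perp$ with the following properties, where $J_i=\{u_{i-N+2},\dots,u_i\}$.

1. Each $J_i$ consists of $N-1$ linearly independent vectors, and the $u_i$ together span $e^\perp$.
2. $u_i$ is the unique minimizer of $\langle\xi_{i-1}^*,\cdot\rangle$ over $V\cap F$.
3. $\langle\xi_i^*,v\rangle=1$ for $v\in J_i$, and $\xi_i^*-\xi_{i-1}^*$ is a combination of $J_i$ with positive coefficients.

Let $\sigma_i$ be the sum of the coefficients in (3). The *speed* $\sigma$ is the mean of $\sigma_i$ over a period. With $h(\xi)=\max_{v\in V\cap F}\langle-\xi,v\rangle$, the *overshoot* is $\chi=\min_ih(\xi_i^*)$. It is positive because $0$ is in the relative interior of $F$.

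Let $Q_i$ be the orthogonal projection of $e^\perp$ onto the complement of $\operatorname{span}(J_i)$. Let $p_i\in\operatorname{span}(J_i)$ satisfy $\langle p_i,v\rangle=1$ on $J_i$. Then
$$\xi_i^*=Q_i\xi_{i-1}^*+p_i. \tag{3.4}$$
A vector whose norm is preserved by the product of the $Q_i$ over a period is fixed by each of them, so it is zero by (1). This product therefore has norm less than $1$. Consequently (3.4) has a unique periodic solution, which depends continuously on the $u_i$. Stable cycles thus survive small perturbations of $V\cap F$ within $e^\perp$, and $\sigma$ and $\chi$ vary continuously.

We call a run *$\varepsilon$-close* to the cycle at iteration $i$ if the following hold:

- the columns stored after $z_i$ is computed and line 06 is performed are $u_{i-N+3},\dots,u_i$, oldest first;
- $z_i\notin F$, $\lambda_i<\varepsilon$ and $\|\xi_i-\xi_i^*\|<\varepsilon$.

**Theorem 3.3.** (Separation time along a cycle) *Each stable cycle has an $\varepsilon>0$ for which the following hold. The same $\varepsilon$ serves for all small perturbations of $V$ that keep $V\cap F$ in $e^\perp$.*

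1. *If $\rho=0$ and the run is $\varepsilon$-close at some iteration, then $i\|y_i\|^2\to1/(2\sigma)$.*
2. *Suppose that for all small $\rho>0$ the run is $\varepsilon$-close at the same iteration $i_0<T$, with $\eta_{i_0}$ bounded away from zero. Then, as $\rho\to0$,*
$$\rho^2T\to\frac{\Phi(\chi)}\sigma,\qquad\frac{\|y_{\lfloor K/\rho^2\rfloor}\|}{\rho}\to1+\frac1{\Phi^{-1}(\sigma K)}\quad\text{for each }K>0 .$$

*Proof.* The constants below depend only on $V$ and the cycle, and can be kept fixed under small perturbations.

**Claim 1: There is $\varepsilon_1\in(0,\chi/2]$ such that, if the run is $\varepsilon_1$-close at $i$, the next iteration selects $u_{i+1}$, discards nothing, and gives $\|w_{i+1}\|\le1$ and**
$$\xi_{i+1}-\xi_{i+1}^*=Q_{i+1}(\xi_i-\xi_i^*)+O(\lambda_i^2), \tag{3.5}$$
$$0<\eta_{i+1}^{-1}-\eta_i^{-1}=\lambda_i\big[\sigma_{i+1}+O(\|\xi_i-\xi_i^*\|+\lambda_i^2)\big]. \tag{3.6}$$

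We have $w_i=O(\lambda_i)$. So for $v\in V\setminus F$,
$$\langle y_i,v\rangle=(\eta_i+\rho)\langle e,v\rangle+\eta_i\langle w_i,v\rangle>0 .$$
The minimum in line 03 is nonpositive, so it is attained in $F$. By (3.3) and property (2), it is attained only at $u_{i+1}$.

For $\lambda'\in[\lambda_i/2,2\lambda_i]$, put
$$w'=Q_{i+1}w_i+\lambda'p_{i+1}=w_i+\sum_{v\in J_{i+1}}\tau_vv,\qquad\frac1{\eta'}=\frac1{\eta_i}+\sum_v\tau_v .$$
Here $w'$ and the $\tau_v$ are $O(\lambda_i)$, and $\eta_i\le\lambda_i$. Hence $\rho+\eta'(1+\|w'\|^2)=\lambda_i+O(\lambda_i^3)$. By the intermediate value theorem, we can choose $\lambda'$ equal to this quantity. Then
$$(w'-w_i)/\lambda_i=\xi_{i+1}^*-\xi_i^*+O(\|\xi_i-\xi_i^*\|+\lambda_i^2),$$
so all $\tau_v$ are positive by property (3).

The point $z'=\eta'(e+w')=\eta'(z_i/\eta_i+\sum\tau_vv)$ is therefore a convex combination, with positive weights, of the $N$ stored points. These points are affinely independent. By (3.3), $\langle z'+q,v-z'\rangle=0$ for $v\in J_{i+1}$, and hence also for the aggregate. Thus $z_{i+1}=z'$, and the claim follows.

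**Claim 2: If $\varepsilon$ is small, a run that is $\varepsilon$-close at $i_0$ is $\varepsilon_1$-close at every later iteration.**

As long as Claim 1 applies, $\eta_i$ decreases and $\lambda_i\le\rho+2\eta_i<2\varepsilon$. Since the $Q_i$ contract over a period, (3.5) gives
$$\|\xi_i-\xi_i^*\|\le C\beta^{i-i_0}\varepsilon+C\sum_{j=i_0}^{i-1}\beta^{i-j}\lambda_j^2 \tag{3.7}$$
for some $C$ and some $\beta<1$. The right side is $O(\varepsilon)$, so the claim follows by induction.

We now pass to the limit. Let $o(1)$ denote a bounded quantity that tends to zero as $(1/i,\rho)\to0$. Proposition 2.2 gives $\lambda_i=o(1)$. Hence $w_i=o(1)$, and $\xi_i-\xi_i^*=o(1)$ by (3.7). Equation (3.6) becomes
$$\eta_{i+1}^{-1}-\eta_i^{-1}=(\rho+\eta_i)(\sigma_{i+1}+o(1)), \tag{3.8}$$
and in particular $\eta_{i+1}/\eta_i=1+o(1)$. If $\rho=0$, then $\eta_{i+1}^{-2}-\eta_i^{-2}=2\sigma_{i+1}+o(1)$, which proves (1).

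If $\rho>0$, put $t_i=\rho/\eta_i$. Since $\Phi'(\rho/\eta)=\rho/(\rho+\eta)$, the mean value theorem and (3.8) give
$$\Phi(t_{i+1})-\Phi(t_i)=\rho^2(\sigma_{i+1}+o(1)).$$
Also $t_{i_0}\to0$. So for every $K$,
$$\max_{i_0\le i\le K/\rho^2}|\Phi(t_i)-\sigma\rho^2i|\to0\quad\text{as }\rho\to0. \tag{3.9}$$
As $\|y_i\|=(\rho+\eta_i)(1+o(1))$, this proves the second limit in (2).

For $v\in F$, we have $\langle y_i,v+q\rangle=\eta_i\lambda_i\langle\xi_i,v\rangle+\rho(\rho+\eta_i)$. For the other columns this inner product is positive. Hence $y_i$ solves (1.1) exactly when
$$t_i\,\frac{\rho+\eta_i}{\lambda_i}>h(\xi_i).$$
The test fails while $t_i\le\chi/2$, since $\lambda_i\ge\rho+\eta_i$ and $h(\xi_i)\ge\chi/2$. By (3.9), the first index with $t_i>\chi/2$ tends to infinity as $\rho\to0$. From that index on, the test reads $t_i>h(\xi_i^*)+o(1)$.

Thus, for any $\delta>0$ and small $\rho$, the test fails while $t_i\le\chi-\delta$, and it succeeds within one period once $t_i\ge\chi+\delta$. Now (3.9) gives $\rho^2T\to\Phi(\chi)/\sigma$. ∎

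## 4. More on the separation time

Let $c_1,\dots,c_m\in e^\perp$ be unit vectors with pairwise inner products $-1/(m-1)$. They form a regular simplex centered at $0$. With $\alpha=m/(m-1)$, and $\bar\nu$ the mean of $\nu_1,\dots,\nu_m$, we have
$$\Big\langle\sum_k\nu_kc_k,\;c_j\Big\rangle=\alpha(\nu_j-\bar\nu). \tag{4.1}$$

**Theorem 4.1.** (Pyramids) *Let $2\le N\le m$ and $r=m+1-N$. Let $V=\{z_0,c_1,\dots,c_m\}$, where the starting point $z_0$ is sufficiently close to $e$ but is not a multiple of $e$. Then all the limits in Theorem 3.3 hold for $A_N$, with*
$$\sigma=\frac{2m(m-1)}{r(r+1)},\qquad\chi=\frac{2m}{r+1}-1 .$$
*In particular,*
$$\rho^2T\to\Gamma(m,N):=\frac{r(r+1)}{2m(m-1)}\left[\frac{2m}{r+1}-1-\log\frac{2m}{r+1}\right].$$
*The limits also hold after any sufficiently small perturbation of the $c_j$ within $e^\perp$, with $\sigma$ and $\chi$ depending continuously on the perturbation.*

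*Proof.* **Claim 1: Taking the $c_j$ in cyclic order gives a stable cycle with the stated speed and overshoot.**

Let $G=2m/(r+1)$. The columns outside $J_i$ are $u_{i-N+2-l}$ for $l=1,\dots,r$. Define $\xi_i^*$ to have inner product $1$ with each element of $J_i$, and $1-lG/r$ with $u_{i-N+2-l}$. These $m$ numbers sum to zero, so $\xi_i^*$ exists. The least of them is $1-G$, and it occurs only at $u_{i-N+2-r}=u_{i+1}$. Hence $\chi=G-1$.

The difference $\xi_i^*-\xi_{i-1}^*$ has inner product $G$ with $u_i$, zero with the rest of $J_i$, and $-G/r$ with the other columns. By (4.1),
$$\xi_i^*-\xi_{i-1}^*=\frac G\alpha\Big(u_i+\frac1r\sum_{v\in J_i}v\Big).$$
The coefficients are positive, and their sum is $Gm/(\alpha r)$, which is the stated $\sigma$.

**Claim 2: If $z_0=e$ and $\rho=0$, then, up to relabeling, every run is eventually $\varepsilon$-close to this cycle, for each $\varepsilon>0$.**

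Consider points $z=(e+\sum\nu_jc_j)/\sum\nu_j$, and let $M=\max_j\nu_j$. The point $z_0$ has all $\nu_j=1/m$. By (4.1), $\|w\|^2=\alpha\sum\nu_j(\nu_j-\bar\nu)$. For an index $k$ with $\nu_k=M$, the condition $\langle z,c_k-z\rangle=0$ reads $\alpha(M-\bar\nu)\sum\nu_j=1+\|w\|^2$, that is,
$$\alpha\sum_j\nu_j(M-\nu_j)=1. \tag{4.2}$$

We show by induction that each $z_i$ with $i\ge1$ has this form, satisfies (4.2), and has $\nu_j=M$ for every stored column. Line 03 selects a column $c_j$ with least $\nu_j$. For $i\ge1$ this value is below $M$, by (4.2). Let $J$ index the columns now stored, so $|J|\le m-1$. Define $M'$ by the linear equation
$$\alpha\sum_{j\notin J}\nu_j(M'-\nu_j)=1 .$$
At $M'=M$ the left side is less than $1$, also when $i=0$. So $M'>M$. Raising the coordinates in $J$ to $M'$ gives a convex combination of all the stored points with positive weights. It satisfies (4.2), so it is $z_{i+1}$. This completes the induction and shows that nothing is discarded.

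A coordinate stays fixed while its column is not stored, and $M$ increases strictly. Hence the first $m$ selected columns are distinct, and they then recur in the same order.

Since $z_i\to0$, we have $M\to\infty$. Equation (4.2) and $\nu_j\ge1/m$ give $M-\nu_j\le m$. So $\nu_j\to\infty$, and then (4.2) gives $M-\nu_j\to0$. Thus $w_i\to0$, and $\eta_i^{-1}-\eta_{i-1}^{-1}=\langle p_i,w_i-w_{i-1}\rangle\to0$. It follows that $\lambda_i\to0$ and $\lambda_{i-1}/\lambda_i\to1$. For $i\ge N-1$,
$$\xi_i=(\lambda_{i-1}/\lambda_i)\,Q_i\xi_{i-1}+p_i .$$
Comparing with (3.4), and using the contraction over a period, gives $\xi_i-\xi_i^*\to0$. This proves the claim.

Take $\varepsilon$ from Theorem 3.3, and fix $i_0\ge m$ at which the runs of Claim 2 are $\varepsilon$-close. Consider any sequence of data $(V,\rho)$ tending to the data of Claim 2. Along a subsequence, the indices selected in the first $i_0$ iterations are constant. In Claim 2 the stored points are affinely independent and have positive weights. So, by induction on $i\le i_0$, the iterates and weights converge to those of one of the runs in Claim 2.

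Hence all nearby data give runs that are $\varepsilon$-close at $i_0$ to a perturbed cycle, with $\eta_{i_0}$ bounded away from zero. These runs do not separate at any $1\le i\le i_0$, because $w_i\ne0$ in Claim 2. They do not separate at $i=0$ when $\rho$ is small, because $z_0$ is not a multiple of $e$. Theorem 3.3 now applies. ∎

For a perturbed base, $\sigma$ and $\chi$ in Theorem 4.1 are those of the cyclic order that the run follows. If there are no ties in the first $m$ iterations at $\rho=0$, this order is the same for all small $\rho$ and all nearby data. If there are ties, the limits are understood separately for each order. For every order, the constants tend to the displayed ones as the perturbation tends to zero.

The speed $\sigma$ increases strictly with $N$. So on these pyramids each additional point gives a smaller $\|y_i\|$ at every time $i=\lfloor K/\rho^2\rfloor$, once $\rho$ is small. The separation time behaves differently.

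**Corollary 4.2.** (Moderate memory delays separation) *If $m\ge16$ and $3\le N\le2m/3+2$, then*
$$\Gamma(m,N)>\Gamma(m,2)=\tfrac12(1-\log2).$$
*Hence, on an open set of simplices, $A_N$ separates later than $A_2$ for all small $\rho$.*

*Proof.* Put $s=(m+2-N)/m$ and $\zeta(s)=2-s-s\log(2/s)$. Then
$$\Gamma=\frac m{2(m-1)}\,(s-1/m)\,\zeta(s).$$
On $(0,1]$, the second derivative of $(s-1/m)\zeta(s)$ is
$$-2\log(2/s)+(s-1/m)/s<1-2\log2<0 .$$
So $\Gamma$ is concave in $s$. Its value at $s=1$ is $0.1534\ldots$. Its value at $s=1/3$ is $\frac{(m-3)(5-\log6)}{18(m-1)}$, which exceeds $0.154$ when $m\ge16$. The inequality follows for $1/3\le s<1$, and it survives perturbation by Theorem 4.1. ∎

**Corollary 4.3.** (Sharp constants) *Let $\chi_*=2.51\ldots$ be the positive root of $\chi=2\log(1+\chi)$. Over all facets in all dimensions, the supremum of $\Phi(\chi)/\sigma$ is*

1. $\frac12(1-\log2)=0.1534\ldots$ *for stable cycles of $A_2$;*
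2. $\chi_*/(1+\chi_*)^2=0.2036\ldots$ *for stable cycles of all the $A_N$.*

*Proof.* Let $\Delta_i=\xi_i^*-\xi_{i-1}^*$. By property (3),
$$2\sigma_i=2\langle\xi_i^*,\Delta_i\rangle=\|\Delta_i\|^2+\|\xi_i^*\|^2-\|\xi_{i-1}^*\|^2 .$$
So $2\sigma$ is the mean of $\|\Delta_i\|^2$. Also $\|\Delta_i\|\ge\langle\Delta_i,u_i\rangle=1+h(\xi_{i-1}^*)\ge1+\chi$. Therefore
$$\Phi(\chi)/\sigma\le2\Phi(\chi)/(1+\chi)^2 .$$
The derivative of the right side has the sign of $2\log(1+\chi)-\chi$. So the right side increases up to $\chi_*$ and then decreases, which gives the upper bound in (2).

If $N=2$, then $\Delta_i=\sigma_iu_i$, so $\|\Delta_i\|^2\ge\sigma_i(1+\chi)$. Averaging gives $\chi\le1$, and hence the upper bound in (1).

The first bound equals $\Gamma(m,2)$. The second is the limit of $\Gamma(m,N)$ as $m\to\infty$ with $2m/(r+1)\to1+\chi_*$. ∎

In high dimension the worst memory for the pyramid is thus $N\approx0.43m$, and it costs about 33% more iterations than $N=2$.

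For $A_2$ we can drop the assumption of a cycle, at some cost in the constant.

**Theorem 4.4.** (The von Neumann algorithm at any facet) *If $F$ is a facet, then for any starting points $A_2$ satisfies*
$$\limsup_{\rho\to0}\rho^2T\le\log2-\tfrac12=0.1931\ldots$$

*Proof.* Fix $\varepsilon\in(0,1)$. Constants may depend on $V$ and $\varepsilon$. Write $z_i=\eta_ie+\zeta_i$ with $\zeta_i\perp e$, so $\|\zeta_i\|\le\Lambda g_i$. We may assume $T>2\varepsilon\rho^{-2}$, and we consider $\varepsilon\rho^{-2}\le i<T$.

By Proposition 2.2, $z_i=O(\rho)$ and $\sum g_i^2=O(\rho^2)$ over this range. Hence $\|\zeta_{i_1}\|=O(\rho^2)$ for some $i_1\le2\varepsilon\rho^{-2}$ in the range.

Since $y_i$ does not separate, we have $v_{i+1}\ne0$ and $g_i\ge\|y_i\|^2$. The step is $z_{i+1}=z_i+\theta_i(v_{i+1}-z_i)$, where $\theta_i=g_i/\|v_{i+1}-z_i\|^2$. Thus $\|y_{i+1}\|^2=\|y_i\|^2-\theta_ig_i$, and
$$(1-O(\rho))(\rho+\eta_i)^2\le\theta_i=O(g_i). \tag{4.3}$$
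If $\|\zeta_i\|=O(\rho^2)$, then $\langle y_i,v\rangle>0$ on $V\setminus F$, so $v_{i+1}\in F$. In that case $\eta_{i+1}=(1-\theta_i)\eta_i$, and
$$\|\zeta_{i+1}\|^2\le\|\zeta_i\|^2-\theta_i\,[g_i-2\eta_i(\rho+\eta_i)]. \tag{4.4}$$
If the bracket is negative, then $g_i=O(\rho^2)$, and $\|\zeta_{i+1}\|\le\Lambda g_i+\theta_i=O(\rho^2)$. By induction, $\|\zeta_i\|=O(\rho^2)$ and $v_{i+1}\in F$ for all $i_1\le i<T$.

Let $t_i=\rho/\eta_i\in[\sqrt\varepsilon/8,\infty]$ and $\Psi(t)=\log(1+t)-t/(1+t)$, so $\Psi'(t)=t/(1+t)^2$. While $t_i\le1+\varepsilon$, (4.3) gives
$$t_{i+1}-t_i\ge\theta_it_i\ge(1-O(\rho))\,\rho^2/\Psi'(t_i).$$
So $\Psi(t_i)$ grows by at least $(1-o(1))\rho^2$ per iteration, and this phase lasts at most $(\Psi(1+\varepsilon)+o(1))\rho^{-2}$ iterations.

Afterwards the bracket in (4.4) is at least $\rho^2-\eta_i^2\ge\varepsilon\rho^2/2$. Then $\|\zeta_i\|^2=O(\rho^4)$ falls by at least $\varepsilon\rho^4/4$ per iteration, which can happen only $O(1)$ times. Thus $\limsup\rho^2T\le2\varepsilon+\Psi(1+\varepsilon)$. Let $\varepsilon\to0$. ∎

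## 5. A second aggregate

In the proof of Theorem 3.1, progress is slow because one iteration can change the weight of the aggregate only slightly. We now collect the new columns in a separate point, whose weight can grow geometrically. The idea of holding a point fixed while a better direction is assembled is that of gradient pursuit [CP20], where the proved worst-case rate is the usual sublinear one. The algorithm below uses only the projections and merges of [Pan14]. The face $F$ is again arbitrary.

**Algorithm 5.1.** (Three points, two aggregates) Let $\gamma\in(0,1)$.

01 Store the *anchor* $a=z_0$. The point $b$ is absent.
02 For $i=0,1,\dots$
03 &emsp; Find $v_{i+1}\in V$ minimizing $\langle y_i,v\rangle$.
04 &emsp; Let $z_{i+1}$ minimize $f$ over $\operatorname{conv}\{a,b,v_{i+1}\}$.
05 &emsp; Merge $v_{i+1}$ into $b$, or set $b=v_{i+1}$ if $b$ is absent.
06 &emsp; If $a$ has weight zero or $d_i\le\gamma\|z_{i+1}-a\|$, merge $b$ into $a$. Then $a=z_{i+1}$ and $b$ is absent.

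**Theorem 5.2.** (Polylogarithmic bound) *Let $c=m-\dim F$ and $\gamma\le1/(64\Lambda)$. There is $C$, depending only on $V$, such that for every $\varepsilon\in(0,\frac12]$, Algorithm 5.1 reaches $f_i\le\varepsilon$ within $C\gamma^{-2}\log^{c+1}(1/\varepsilon)$ iterations. If $\rho>0$, then $T=O(\gamma^{-2}\log^{c+1}(2/\rho))$.*

*Proof.* Since $g(0)=0$, we have $g(z)\le4\|z\|\le4\sqrt{2f(z)}$. So $y_i$ separates once $f_i<\rho^4/32$, and the second assertion follows from the first.

Put $\ell=\log(1/\varepsilon)$. An *epoch* consists of the iterations with the same anchor. Let $a_k$ be the anchor of epoch $k$, and consider only epochs with $f(a_k)>\varepsilon$. Let $I_k$ be the set of columns selected in epoch $k$, and put
$$Y_k=a_k+q,\quad G_k=g(a_k),\quad s_k=a_{k+1}-a_k,\quad U_k=\sqrt{2[f(a_k)-f(a_{k+1})]} .$$
We call $U_k$ the *size* of the epoch.

During epoch $k$, we have $\|z_i-a_k\|^2\le2[f(a_k)-f_i]\le U_k^2$, and the first inequality is an equality when the anchor has positive weight. The first step shows that $G_k\le4U_k$. Each $v\in I_k$ has $\langle Y_k,v\rangle\ge-G_k$, and $\langle y_i,v\rangle\le0$ when it is selected. Hence
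$$G_k\le4U_k,\qquad|\langle Y_k,v\rangle|\le4U_k\quad\text{for }v\in I_k. \tag{5.1}$$

**Claim 1: Epoch $k$ has at most $2+2\gamma^{-2}\log(4U_k/G_k)=O(\gamma^{-2}\ell)$ iterations.**

The first step has length at least $G_k/4>\varepsilon/4$. Each later step that does not end the epoch gives
$$\|z_{i+1}-a_k\|^2\ge\|z_i-a_k\|^2+d_i^2\ge\|z_i-a_k\|^2+\gamma^2\|z_{i+1}-a_k\|^2 .$$
So it multiplies the squared distance to the anchor by at least $\exp(\gamma^2)$. This proves the claim. The bound also covers a last epoch cut short by $z_i=0$, which we may now ignore.

Call epoch $k$ *short* if $U_k\le\sqrt{f(a_k)}/(250\Lambda^2)$.

**Claim 2: A short epoch has $\|s_k\|=U_k$, $G_{k+1}\le8\gamma U_k$ and $d(s_k,\operatorname{cone}(I_k))\le U_k/(8\Lambda)$.**

Write $s_k=p-ta_k$, where $p\in\operatorname{cone}(I_k)$ and $1-t$ is the final weight of the anchor. Proposition 2.3(1) and (5.1) give $\langle Y_k,p\rangle\le8\Lambda U_k\|p\|$. Also $-\langle Y_k,s_k\rangle=\frac12(U_k^2+\|s_k\|^2)\le U_k^2$. Therefore
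$$tf(a_k)\le t\langle Y_k,a_k\rangle\le U_k^2+8\Lambda U_k(U_k+t\|a_k\|).$$
As $\|a_k\|\le\sqrt{2f(a_k)}$, shortness gives $8\Lambda U_k\|a_k\|\le f(a_k)/2$. So $t\le18\Lambda U_k^2/f(a_k)<1$, and $t\|a_k\|\le U_k/(8\Lambda)$.

Since the anchor keeps positive weight, $\|s_k\|=U_k$, and the epoch ends with $d_i\le\gamma U_k$. Proposition 2.2 then bounds $G_{k+1}$.

A *string* is a sequence of consecutive short epochs whose values $f(a_k)$ are within a factor $2$ of each other. For a given string, let $E$ be spanned by $L$ and all its $I_k$. Call $\dim E-\dim L$ its *rank*, and put $R_k=G_k+\|P_EY_k\|\in[\varepsilon,6]$.

**Claim 3: For epochs $j<l$ of a string, $\sum_{j\le k<l}U_k\le2\Lambda(R_j+R_l)$.**

By Proposition 2.3 and Claim 2,
$$U_k\le\|P_Ls_k\|+d(s_k,L)\le\Lambda(G_k+G_{k+1})+\Lambda\langle\phi,P_Es_k\rangle+U_k/4 .$$
Sum over $k$. The inner products telescope, and the terms involving $G$ total at most $\Lambda G_j+16\Lambda\gamma\sum U_k$. Since $16\Lambda\gamma\le1/4$, the claim follows.

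**Claim 4: A string splits into $O(\ell)$ blocks, each consisting of a possibly empty string of smaller rank and at most one more epoch. If the rank is $c$, then $O(1)$ blocks suffice.**

Starting from epoch $k$, take as many epochs as possible with total size at most $\omega=R_k/(20\Lambda)$. Then take one more, if the string has one. This is a block, and the next block starts where it ends.

Suppose the first part of a block is nonempty. By (5.1), $G_k\le4\omega$. For a column $v$ selected in epoch $j$ of this part,
$$|\langle Y_k,v\rangle|\le4U_j+\sum_{k\le l<j}U_l\le4\omega .$$
If these columns and $L$ spanned $E$, Proposition 2.3(1) would give $R_k\le12\Lambda\omega<R_k$. So this part has smaller rank.

Now consider the blocks whose initial value $R_k$ lies in $[R,2R)$. All but the last of them have total size above $R/(20\Lambda)$. By Claim 3, these sizes add up to at most $8\Lambda R$. So there are $O(1)$ such blocks, and $O(\ell)$ intervals $[R,2R)$ cover $[\varepsilon,6]$.

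If the rank is $c$, then $E=\mathbb R^m$ and $\|Y_k\|\le R_k\le3\|Y_k\|$. Since $\|Y_k\|^2=2f(a_k)+\rho^2$ varies by at most a factor $2$, only $O(1)$ intervals occur. This proves the claim.

In a string of rank $0$, Claim 2 gives $U_k\le\Lambda(G_k+8\gamma U_k)+U_k/8$, so $U_k\le2\Lambda G_k$. Each epoch then has $O(\gamma^{-2})$ iterations by Claim 1. Each block is a single epoch, so the string has $O(\gamma^{-2}\ell)$ iterations.

By Claims 1 and 4 and induction, a string of rank $j<c$ has $O(\gamma^{-2}\ell^{j+1})$ iterations. A string of rank $c$ has $O(\gamma^{-2}\ell^c)$ iterations.

An epoch that is not short reduces $f$ by a fixed factor. So the epochs with $f(a_k)>\varepsilon$ consist of $O(\ell)$ such epochs and $O(\ell)$ strings. The total is $O(\gamma^{-2}\ell^{c+1})$. ∎

## 6. Conclusion

Along a stable cycle, the residual of $A_N$ is governed by the speed, while the separation time also depends on the overshoot. On the pyramids of Section 4, memory increases both, and the separation time rises with $N$ before it falls. This is the pattern of Pang's experiments. On the same pyramids, changing only the way three points are merged reduces $T$ from order $\rho^{-2}$ to $O(\log^2(1/\rho))$.

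Our limits concern a fixed shape as $\rho\to0$. We have not analyzed Pang's random matrices, where memory starts to pay at a smaller $N$ than on the pyramid. We also do not know whether the constant in Theorem 4.4 can be lowered to $\frac12(1-\log2)$, or whether the exponent $c+1$ in Theorem 5.2 is attained.

## References

[BZ17] M.A. Bashiri and X. Zhang, *Decomposition-invariant conditional gradient for general polytopes with line search*, Adv. Neural Inf. Process. Syst. **30** (2017).

[CC68] M.D. Canon and C.D. Cullum, *A tight upper bound on the rate of convergence of Frank–Wolfe algorithm*, SIAM J. Control **6** (1968), 509–516.

[CP20] C.W. Combettes and S. Pokutta, *Boosting Frank–Wolfe by chasing gradients*, arXiv:2003.06369 (2020).

[Dan92] G.B. Dantzig, *An $\epsilon$-precise feasible solution to a linear program with a convexity constraint in $1/\epsilon^2$ iterations independent of problem size*, Technical report, Stanford University (1992).

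[EF00] M. Epelman and R.M. Freund, *Condition number complexity of an elementary algorithm for computing a reliable solution of a conic linear system*, Math. Program. **88** (2000), 451–485.

[GM16] D. Garber and O. Meshi, *Linear-memory and decomposition-invariant linearly convergent conditional gradient algorithm for structured polytopes*, Adv. Neural Inf. Process. Syst. **29** (2016).

[HLV85] D.W. Hearn, S. Lawphongpanich, and J.A. Ventura, *Finiteness in restricted simplicial decomposition*, Oper. Res. Lett. **4** (1985), 125–130.

[LCR26] H. Li, L. Condat, and P. Richtárik, *From Frank–Wolfe to projected-vertex descent*, arXiv:2612.20602 (2026).

[LJ15] S. Lacoste-Julien and M. Jaggi, *On the global linear convergence of Frank–Wolfe optimization variants*, Adv. Neural Inf. Process. Syst. **28** (2015).

[Pan14] C.H.J. Pang, *Improving the distance reduction step in the von Neumann algorithm*, arXiv:1408.3214 (2014).

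[PRS16] J. Peña, D. Rodríguez, and N. Soheili, *On the von Neumann and Frank–Wolfe algorithms with away steps*, SIAM J. Optim. **26** (2016), 499–512.

[Tan71] K. Tanabe, *Projection method for solving a singular system of linear equations and its applications*, Numer. Math. **17** (1971), 203–214.

[Wol76] P. Wolfe, *Finding the nearest point in a polytope*, Math. Programming **11** (1976), 128–149.

[ZGU18] S. Zhou, S. Gupta, and M. Udell, *Limited memory Kelley's method converges for composite convex and submodular objectives*, arXiv:1807.07531 (2018).
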